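# Poisoned Datasets Are Byzantine Programs: An Equivalence for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Byzantine participant in federated learning may inspect each model it receives and answer as it pleases. A data poisoner fixes a dataset in advance and then follows the protocol. For convex losses and converging attacks, the two are known to reach the same limit models. We prove that, for ReLU networks, poisoning reproduces the attack itself, message for message.

Our main result concerns local SGD on the hidden layer of a two-layer network. Every rule that maps the received model to a report, and that respects the permutation symmetry of the neurons, is implemented by one fixed, ordered dataset with valid labels and inputs in the unit ball. The dataset has polynomial size if the rule runs in polynomial time with logarithmically many bits of memory per weight. It works for all honest data, aggregation rules and random seeds at once. As a corollary, against any symmetric memoryless defense, the optimal adaptive Byzantine attack is a data poisoning attack.

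For networks of any depth, with all layers trained and one gradient per round, we show that one dataset produces arbitrarily prescribed plausible gradients at finitely many generic models. It can therefore replay a whole Byzantine execution, convergent or not.

## 1. Introduction

Robust federated learning is usually analyzed against *Byzantine* users, who send arbitrary messages (Blanchard et al., 2017). Their strength comes from feedback: the standard attacks recompute their message from the current model in every round (Baruch et al., 2019; Xie et al., 2019; Fang et al., 2020). It has been argued that real attackers seldom control the training software, and that *data poisoning* is the more relevant and much milder threat (Shejwalkar et al., 2022). On this view, forcing users to run the prescribed computation on well-formed data removes most of the danger.

Farhadkhani, Guerraoui, Hoang and Villemaud (2022) challenged this view. In convex personalized learning, they showed that any model reached by a converging gradient attack can be approached by poisoning. Their theorem needs convexity and a server that sums gradients. It matches only the limit of the attack, and its dataset depends on the data of the other users. Whether poisoning can match gradient attacks on neural networks has since been studied experimentally (Bouaziz et al., 2025).

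We show that it can, and that a fixed dataset does not even lose the feedback. Local training takes the received model as input and executes one operation per example. For a ReLU network, these operations form a complete instruction set, so the author of the dataset can program the user's device.

**Contributions.** Our main result, Theorem 1, characterizes the reports that a poisoner can obtain from local SGD on a two-layer ReLU network with fixed output weights. They are exactly the functions of the received model that commute with permutations of the neurons. The proof compiles a program for such a function into a dataset. The network needs no extra neurons, unused features or special initialization, and the learning rate may be any number in $(0,1]$.

It follows that no server can distinguish such a Byzantine user from a poisoner by its reports (Corollary 1). Against symmetric memoryless defenses, poisoners attain exactly the optimal harm of colluding, adaptive attackers (Corollary 2). Non-convexity is essential, since the corresponding statement fails for logistic regression (Proposition 1).

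Our second result, Theorem 2, treats bias-free ReLU networks of any depth whose first hidden layer is no wider than the input. All layers are trained and users send a single gradient. We prove that the gradients of a dataset at different generic models can be chosen independently and exactly.

The two theorems have different limits. Theorem 1 is efficient and tolerates secret randomness, but it covers one trained layer and requires that the order of the examples be approximately known. Theorem 2 needs neither restriction, but its dataset depends on the executions to be reproduced, and we bound only its number of distinct examples. Both use many inputs of very small norm. We do not claim that the datasets are practical.

**Related work.** Farhadkhani et al. (2024) compare minimax rates under the two threats for Polyak–Łojasiewicz losses. Boudou et al. (2026) separate the threats in terms of algorithmic stability, for smooth losses, one gradient per round and datasets of a prescribed size. Our results concern a different regime and compare the executions themselves. Bouaziz et al. (2025) imitate gradient attacks on neural networks by gradient inversion, with poison that is recomputed in each round. Shumailov et al. (2021) steer SGD by reordering data, and Thudi et al. (2022) forge minibatches that explain a given update. Both tailor the data to the current model.

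Training examples were used as logic gates by Chatziafratis, Roughgarden and Wang (2019), who show that online gradient descent can simulate polynomial-space computation. Their simulation starts from a prescribed weight vector, and its dimension grows with the circuit. Abbe and Sandon (2020) and Welper (2020) obtain universality by designing the network. In our problem the network is given, every weight holds unknown input, and every weight must end up holding output. Storing stacks in the digits of a number is classical (Siegelmann and Sontag, 1995), as is electing a leader by bitwise OR. Telling ReLU networks apart by their non-differentiable points, as we do for Theorem 2, is familiar from model extraction (Rolnick and Kording, 2020).

**Structure of the paper.** Section 2 defines the framework. Section 3 gives the main equivalence and its corollaries. Section 4 treats deep networks, and Section 5 concludes. The Appendix contains complete proofs.

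## 2. A Federated Learning Framework with Local Training

### 2.1 Local Training

We consider the two-layer network commonly used in optimization theory (e.g. Du et al., 2019),
$$f(\theta,x)=\sum_{j=1}^m a_j\max\{0,\langle w_j,x\rangle\},\qquad \theta=(w_1,\dots,w_m)\in(\mathbb R^d)^m .$$
Here $d\ge3$, and there are $p=md$ weights. The *signs* $a_j\in\{+1,-1\}$ are fixed, both signs occur, and the positive neurons are listed first. We write $w_j[k]$ for coordinate $k$ of neuron $j$.

An example $(x,y)$ is *valid* if $\|x\|_2\le1$ and $y\in\{+1,-1\}$. Its loss is $\ln(1+e^{-yf(\theta,x)})$. With $\sigma(z)=(1+e^{-z})^{-1}$ and a learning rate $\eta\in(0,1]$, an SGD step is
$$w_j\leftarrow w_j+\eta\,y\,\sigma(-yf(\theta,x))\,a_j\,\mathbb 1[\langle w_j,x\rangle>0]\,x\qquad\text{for all }j. \tag{1}$$
A dataset $\mathcal D$ is a finite list of valid examples. We denote by $\mathrm{SGD}_{\mathcal D}(\theta)$ the result of one pass over $\mathcal D$, in order, starting from $\theta$.

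Models are transmitted with $b\ge1$ bits per weight. For a resolution $\tau\in(0,1]$, a weight of the form
$$w=\tau(2z+1-2^b),\qquad z\in\mathbb Z, \tag{2}$$
is said to have *code* $z$. These weights are the odd multiples of $\tau$. The set $\Theta$ of transmittable models consists of those whose codes all lie in $\{0,\dots,2^b-1\}$.

Training follows federated averaging (McMahan et al., 2017), with an arbitrary server. In round $t$ the server broadcasts $\theta_t\in\Theta$. A user holding $\mathcal D$ *reports* $\mathrm{SGD}_{\mathcal D}(\theta_t)$, rounded coordinatewise to $\Theta$. The server sees only the reports. It may choose $\theta_{t+1}$ by any rule, including robust aggregation, momentum, client sampling and noise.

### 2.2 Byzantine Strategies

Let $\mathfrak S$ be the group of permutations of the neurons that preserve signs. A model is *regular* if no two neurons of the same sign are equal. We assume that broadcast models are regular, which the server can ensure by skipping any update that would create a tie. A regular model is *sorted* if the neurons of each sign appear in decreasing lexicographic order. Each regular model is sorted by exactly one element of $\mathfrak S$.

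We distinguish three threats.

- **Byzantine attack:** the corrupted users report arbitrary elements of $\Theta$ in each round.
- **Byzantine strategy:** a corrupted user reports $A(\theta_t)$. Here $A$ maps the regular models of $\Theta$ to $\Theta$, and $A(\pi\theta)=\pi A(\theta)$ for all $\pi\in\mathfrak S$.
- **Data poisoning:** a corrupted user chooses a dataset before training and then follows the protocol.

A strategy can take arbitrary values on sorted models, and these values determine it. We measure its complexity as follows.

**Definition 1.** For $\omega\ge b$, an *$(s,\omega)$-program* has a memory of $p$ words of $\omega$ bits, initially holding the codes of a model. It performs a fixed sequence of $s$ steps, each of which overwrites one bit with the NAND of two bits. It *computes* a strategy $A$ if, for every sorted $\theta\in\Theta$, the $b$ low bits of the words end up holding the codes of $A(\theta)$.

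Sign flipping, inner product manipulation (Xie et al., 2019), "a little is enough" (Baruch et al., 2019) and boosted backdoor training (Bagdasaryan et al., 2020) are all strategies when computed from the attacker's own data. That data can be written into the program. These attacks keep a constant number of copies of the model, so in fixed-point arithmetic they use a constant number of machine words per weight.

## 3. The Equivalence Between Data Poisoning and Byzantine Strategies

**Theorem 1 (Equivalence).** *A map $A$ from the regular models of $\Theta$ to $\Theta$ is the report map of some dataset if and only if it is a Byzantine strategy.*

*Moreover, from an $(s,\omega)$-program for $A$, one can explicitly construct a dataset $\mathcal D$ of $\mathrm{poly}(s,p,2^\omega,1/\eta,1/\tau)$ valid examples such that*
$$\|\mathrm{SGD}_{\mathcal D}(\theta)-A(\theta)\|_\infty\le\tau/8\qquad\text{for every regular }\theta\in\Theta .$$
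*The rounded report is thus exactly $A(\theta)$. This remains true if each SGD step is followed by an arbitrary perturbation whose size is below an inverse polynomial in the same parameters.*

By the last sentence, the weights may be rounded to $O(\omega+\log(sp/\eta\tau))$ bits after every step. The restriction on memory is natural, since finite-precision local training is itself a program that stores a constant number of words per weight. Appendix B.4 extends the construction to minibatches, several local epochs, and shuffles that move each example by a bounded distance.

The proof goes through an intermediate machine that operates on codes.

### 3.1 From Examples to Instructions

Consider models whose weights have arbitrary integer codes $z_j[k]$. For a sign $\kappa$, coordinates $q\ne k$ and integers $t,u$, define four instructions.

- $\mathrm{Add}(\kappa,k,u)$ adds $u$ to $z_j[k]$ in every neuron of sign $\kappa$.
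- $\mathrm{Shear}(\kappa,q,t,k,u)$ does so only in the neurons of sign $\kappa$ with $z_j[q]\ge t$.
- $\mathrm{Reset}(\kappa,k)$ sets $z_j[k]$ to $0$ in every neuron of sign $\kappa$.
- $\mathrm{Or}$ is legal when $z_j[1]\in\{0,1\}$ and $z_j[2]=0$ for all $j$. It replaces every $z_j[1]$ by $\max_i z_i[1]$.

**Lemma 1.** *Consider a sequence of $I$ instructions whose parameters $t,u$ are bounded in absolute value by $Z\ge2^b$. There is a dataset of size $\mathrm{poly}(I,Z,m,1/\eta,1/\tau)$ with the following property. From any model on which the sequence is legal and keeps all codes in $[-Z,Z]$, local training ends within $\tau/8$ of the result of the sequence. Inverse polynomial perturbations of the steps are tolerated.*

*Sketch of proof.* On tiny inputs, the sigmoid in (1) is close to $1/2$. Two nearly parallel tiny inputs with opposite labels then activate the same neurons and almost cancel. Repeating the pair translates one coordinate, conditionally on the sign of another. Neurons communicate through the sigmoid: a single neuron with a large activation decides whether an example is misclassified, and hence whether the others move. None of these operations amplifies earlier errors, which keeps the size polynomial. See Appendices A and B.1. ∎

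### 3.2 From Instructions to Programs

**Lemma 2.** *If an $(s,\omega)$-program computes a strategy $A$, then a single sequence of $\mathrm{poly}(s,p,\omega)$ instructions transforms every regular $\theta\in\Theta$ into $A(\theta)$. All its codes and parameters are $O(m8^\omega)$.*

*Sketch of proof.* Initially no weight is free, and no instruction can address an individual neuron. Each neuron first frees two coordinates by moving their bits into a third. It uses them as an accumulator and a stack, which gives it arbitrary Boolean operations on its own bits. The neurons then find their ranks in the sorted model through $\mathrm{Or}$ instructions, and the ranks serve as memory addresses. See Appendix B.2. ∎

### 3.3 Corollaries for Robust Learning

The dataset of Theorem 1 does not depend on the server or on the other users.

**Corollary 1 (No defense separates the two threats).** *Let each corrupted user follow a Byzantine strategy, and replace it by a poisoner holding the dataset of Theorem 1. For every server, all honest data and every outcome of the random choices, the two executions consist of the same messages.*

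A guarantee against all polynomial-size poisoned datasets is therefore a guarantee against all polynomial-time strategies with logarithmically many bits per weight. Certifying that local training was run correctly on valid examples excludes none of these strategies.

General attacks may also use memory, randomness and collusion. Against many defenses this brings no benefit. Call the system *memoryless* if, given the past and the corrupted users' current reports $r=(r_1,\dots,r_F)$, the next model has a law $P(\cdot\mid\theta_t,r)$. Call it *symmetric* if $P(\pi\theta'\mid\pi\theta,\pi r)=P(\theta'\mid\theta,r)$ for all $\pi\in\mathfrak S$. Both properties hold when honest users keep no state and the server applies a fixed rule such as the mean, coordinatewise median, trimmed mean, Krum or clipping. Fresh client sampling and Gaussian noise are allowed.

**Corollary 2 (The optimal attack is data poisoning).** *Consider a symmetric memoryless system, an $\mathfrak S$-invariant harm function $h$ (such as the test error), and $\beta\in(0,1)$. The maximum of*
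$$\mathbb E\sum_{t\ge0}\beta^t h(\theta_t)$$
*over all adaptive, randomized and colluding Byzantine attacks is attained by data poisoning with the same corrupted users. The same datasets are optimal for every initial model.*

The attacker here may know the honest data and the entire past, but not the random choices of the current round. Since optimal attacks need not be efficient, these datasets may be exponentially large. When the random choices are known in advance, every attack has a short description.

**Corollary 3 (Arbitrary attacks).** *Fix any $T$-round execution under any Byzantine attack and any server, in which the broadcast models lie in distinct $\mathfrak S$-orbits. With the same random choices, poisoners holding $\mathrm{poly}(T,p,2^b,1/\eta,1/\tau)$ examples reproduce this execution exactly.*

The proofs are in Appendix C.

### 3.4 The Role of the Assumptions

**Proposition 1.** *For every dataset of valid examples and every $\eta\le1$, the following hold.*

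1. *For logistic regression, $\|\mathrm{SGD}_{\mathcal D}(\theta)-\mathrm{SGD}_{\mathcal D}(\theta')\|_2\le\|\theta-\theta'\|_2$.*
2. *For our network, a single full-batch gradient step $R$ satisfies $\langle R(3\theta)-R(\theta),\theta\rangle\le2\|\theta\|_2^2$.*
3. *If the output weights $a_j$ are trained too, local SGD preserves each inequality $|a_j|\le\|w_j\|_2$.*

Each item rules out some strategies. Theorem 1 thus depends on non-convexity and on local steps. Item 3 reflects the rescaling symmetry between consecutive ReLU layers (Du et al., 2018). With several trained layers, an equivalence must restrict the attacker to messages compatible with such symmetries, as we do next.

## 4. The Case of Deep Networks

Consider $K\ge2$ classes, inputs of dimension $d\ge2$, and the network
$$f(\theta,x)=W_L\,\mathrm{ReLU}(W_{L-1}\cdots\mathrm{ReLU}(W_1x))\in\mathbb R^K,\qquad L\ge2 .$$
All $p$ weights are trained, and messages are now real vectors. A valid example has $\|x\|_2\le1$ and $y\in\{1,\dots,K\}$, and $\ell$ is the cross-entropy loss. As in Farhadkhani et al. (2022), local losses are sums, $\mathcal L(\theta,\mathcal D)=\sum_{(x,y)\in\mathcal D}\ell(\theta,x,y)$. A user reports $\nabla\mathcal L(\theta,\mathcal D)$, computed by backpropagation with $\mathrm{ReLU}'(0)=0$. The order of the examples is irrelevant.

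Let $\mathcal H(\theta)$ be the finite set of hyperplanes through the origin orthogonal to the nonzero rows of the matrices
$$W_lD_{l-1}W_{l-1}\cdots D_1W_1,\qquad 1\le l<L,$$
where the $D_i$ range over diagonal $0/1$ matrices. Activation patterns can change only across these hyperplanes.

The space $\mathrm{Grad}(\theta)$ of *plausible gradients* is the span of the vectors $\nabla\ell(\theta,x,y)$ with $x$ on none of these hyperplanes. The server can compute this space from $\theta$ and discard any other message. Following Farhadkhani et al. (2022), we therefore let attackers send only plausible gradients.

**Theorem 2 (Gradients at different models are independent).** *Let $\theta_1,\dots,\theta_T$ be models whose first-layer matrices have linearly independent rows, and whose sets $\mathcal H(\theta_t)$ are pairwise disjoint. For any vectors $g_t\in\mathrm{Grad}(\theta_t)$, there is a dataset $\mathcal D$ of valid examples, at most $KTp$ of them distinct, such that*
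$$\nabla\mathcal L(\theta_t,\mathcal D)=g_t\qquad\text{for all }t=1,\dots,T.$$

*Sketch of proof.* A linear relation between gradients at different models would be a sum of piecewise linear functions of $x$ that vanishes identically. Since the terms break along different hyperplanes, each of them is linear. Each also vanishes on the inputs that switch off its first layer, so it is zero. Tiny inputs with suitable labels then approximate any tuple of gradients, and a fixed point argument removes the error. See Appendix D. ∎

**Corollary 4 (Equivalence at any depth).** *Suppose that the first hidden layer has at most $d$ neurons. Let the server use any optimizer and any aggregation rule, and add fresh Gaussian noise, however small, to each model before broadcasting it. Run training finitely many times, for finitely many rounds, under any plausible gradient attack, which may be omniscient and stateful. Almost surely, each corrupted user has a single dataset with which poisoning reproduces every one of these runs exactly, given that run's random choices.*

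In particular, a Byzantine user who is audited after training can exhibit valid data that explains every gradient it sent.

## 5. Conclusion

For ReLU networks, confining an attacker to its data can leave its power intact. With local training, a fixed dataset runs any Byzantine strategy, at polynomial cost for efficient strategies. With one gradient per round and any depth, a fixed dataset replays any generic execution with plausible gradients. A defense that counts on poisoners being weak must therefore use restrictions beyond correct computation, valid labels and bounded inputs.

The proofs suggest three such restrictions: a cap on the number of examples, normalization of the inputs, and a secret uniform shuffle. We do not know how much each of them helps. We also leave open an efficient version of Theorem 1 for several trained layers, up to their rescaling symmetries.

# Appendix

## A. Three Blocks of Examples

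Fix $\rho\ge\tau$ and $0<\gamma\le\tau/8$. Distances are measured in $\ell_\infty$, and $e_k$ is the $k$-th basis vector.

A *block* is a list of valid examples. It *realizes* an operation $O$, under a given precondition, if the following holds. Let $\theta$ satisfy the precondition and $\|\theta\|_\infty\le\rho$. Start within $\varepsilon\le\tau/8$ of $\theta$ and train on the block, adding after the steps perturbations whose norms sum to at most $\gamma$. Then the result is within $\varepsilon+2\gamma$ of $O(\theta)$.

The three blocks below do not depend on $\theta$. Each has length $\mathrm{poly}(m,\rho,1/\eta,1/\tau,1/\gamma)$.

**Lemma 3 (Push).** *Let $q\ne k$, $\kappa\in\{\pm1\}$ and $|c|\le\rho$. Assume $|w_j[q]|\ge\tau$ for all $j$. Some block realizes the operation that adds $a_jc$ to $w_j[k]$ in exactly those neurons with $\kappa w_j[q]>0$.*

We call $q$ the *guard* of the push.

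*Proof.* Assume $c\neq0$, and let $J=\{j:\kappa w_j[q]>0\}$. For an integer $n$, set
$$\alpha=\frac{\tau}{8\rho},\qquad r=\frac{2|c|}{\eta\alpha n},\qquad x=r\big(\kappa e_q+\mathrm{sign}(c)\,\alpha e_k\big),\qquad x'=r\kappa e_q .$$
The block consists of $n$ repetitions of the pair $(x,+1),(x',-1)$. Both $r$ and $nr^2$ are proportional to $1/n$, so a polynomially large $n$ ensures
$$r\le\gamma\qquad\text{and}\qquad 3\eta m\rho\,nr^2\le\gamma .$$
In particular the examples are valid.

We show by induction that, before each step, all weights are bounded by $3\rho$ and each coordinate $q$ is within $\tau/2$ of its value in $\theta$. Under this hypothesis, the current weights satisfy $\alpha|w_j[k]|\le3\tau/8<\tau/2\le|w_j[q]|$. Hence both $x$ and $x'$ activate exactly the neurons of $J$. Moreover $|f|\le6m\rho r$ on both inputs. As $\sigma$ is $\frac14$-Lipschitz, replacing the sigmoid in (1) by $\frac12$ changes the step by at most $\frac32\eta m\rho r^2$. Over at most $2n$ steps, these changes sum to at most $\gamma$.

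After this replacement, a pair moves each neuron $j\in J$ by
$$\tfrac12\eta a_j(x-x')=\frac{a_jc}{n}e_k .$$
In the middle of a pair, coordinate $q$ is displaced by $\eta r/2\le\gamma$. The true coordinate $q$ thus stays within $\varepsilon+3\gamma\le\tau/2$ of its value in $\theta$, and all weights stay below $\rho+|c|+\tau/2\le3\rho$. This completes the induction. The final error is at most $\varepsilon+2\gamma$. ∎

**Lemma 4 (Flatten).** *Assume $w_j[k]\ge\tau$ for the neurons of sign $\kappa$, and $w_j[k]\le-\tau$ for the others. Some block realizes the operation that sets $w_j[k]=0$ in all neurons of sign $\kappa$.*

*Proof.* Use $\lceil4\rho/(\eta\gamma)\rceil$ copies of $(\gamma e_k,-\kappa)$. The neurons of sign $-\kappa$ are never active, so $\kappa f\ge0$ and the sigmoid in (1) is at least $\frac12$. For a neuron of sign $\kappa$, a step lowers $w_j[k]$ by an amount in $[\eta\gamma/2,\eta\gamma]$ if $w_j[k]>0$, and does nothing otherwise.

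This weight starts positive. It must become nonpositive at some time, since otherwise the steps would lower it by at least $2\rho$. From then on only perturbations can raise it, so it ends at most at $\gamma$. After the last time it is positive, it undergoes at most one nonzero step, so it ends at least at $-2\gamma$. All other weights are affected only by the perturbations. ∎

Let $M$ be the smallest odd multiple of $\tau$ with $M\ge(4/\tau)\ln(2/\gamma)$. Note that $M\ge6\tau$.

**Lemma 5 (Relay).** *Call the neurons of sign $\kappa$ senders, and the others receivers. Assume that every receiver has $w_j[k]=M$, and that every sender has either $w_j[k]=-\tau$ or $w_j[k]=(4m+1)M$. In the latter case, call the sender raised. Some block realizes the following operation. If some sender is raised, then $w_j[k]$ increases by $2\tau$ in all receivers and decreases by $2\tau$ in all raised senders. Otherwise nothing changes.*

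*Proof.* Use $n=\lceil2\tau/\eta\rceil$ copies of $(re_k,-\kappa)$, where $r=2\tau/(\eta n)\in[\tau/2,1]$. The steps move each weight by at most $\eta rn=2\tau$ in total. Every weight thus stays within $3\tau\le M/2$ of its value in $\theta$, so receivers and raised senders are always active. The other senders move only through perturbations and are never active.

Each step adds $\eta r\sigma(\kappa f)$ to coordinate $k$ of the receivers, and subtracts the same amount from the raised senders. If no sender is raised, then $\kappa f\le-rM/2\le-\tau M/4$, because there is at least one receiver. Otherwise,
$$\kappa f\ge r\Big((4m+1)M-\frac M2-\frac{3mM}2\Big)\ge\frac{\tau M}4 .$$
So $\sigma(\kappa f)$ stays within $e^{-\tau M/4}\le\gamma/2$ of $0$ in the first case, and of $1$ in the second. The resulting error is at most $\tau\gamma\le\gamma$. ∎

## B. Proof of the Equivalence

### B.1 Proof of Lemma 1

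We first express each instruction through a bounded number of the exact operations of Appendix A. Any coordinate in which all weights are odd multiples of $\tau$ is a legal guard.

*Drift.* Two pushes with the same guard and opposite values of $\kappa$ add $a_jc$ to a chosen coordinate of every neuron. We call this a drift by $c$.

*Add.* Choose $q,q'$ so that $k,q,q'$ are distinct. Let $C$ be an even multiple of $\tau$ that exceeds the known bound on the current weights. Drift coordinate $q$ by $\kappa C$, with guard $q'$. Now $w_j[q]>0$ exactly when $a_j=\kappa$. Push coordinate $k$ by $\kappa c$ in the neurons with $w_j[q]>0$, and undo the drift. This adds $c$ to $w_j[k]$ in the neurons of sign $\kappa$, and $c=2\tau u$ gives $\mathrm{Add}$. Coordinate $k$ is never a guard here, so $c$ and the weights in coordinate $k$ may be arbitrary reals.

*Shear.* Apply one $\mathrm{Add}$ per sign to coordinate $q$, so that $w_j[q]>0$ exactly when $a_j=\kappa$ and the original code is at least $t$. Push coordinate $k$ by $2\tau u\kappa$ in these neurons, and undo the two additions.

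*Reset.* Use $\mathrm{Add}$ to meet the precondition of Lemma 4, and flatten. Add the real number $\tau(1-2^b)$ to coordinate $k$ of the neurons of sign $\kappa$, which gives them code $0$. Undo the shift of the other neurons.

*Or.* For a sign $\kappa$, consider the following routine.

1. By $\mathrm{Add}$, set $w_j[2]$ to $M$ in the receivers and to $-\tau$ in the senders.
2. By $\mathrm{Shear}$, raise the senders with $z_j[1]\ge1$.
3. Apply the relay to coordinate $2$.
4. By $\mathrm{Shear}$, add $1$ to $z_j[1]$ in the receivers with $w_j[2]\ge M+2\tau$.
5. Reset coordinate $2$ in all neurons.

Run the routine for $\kappa=+1,-1,+1$ in turn. If every $z_j[1]$ was $0$, nothing has changed. Otherwise some negative neuron has $z_j[1]\ge1$ after the first run, all positive neurons do after the second, and all neurons do after the third. Finally, shear $\mathbb 1[z_j[1]\ge1]$ into coordinate $2$, reset coordinate $1$, shear the bit back, and reset coordinate $2$.

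*Errors.* Each instruction uses at most $C_0$ operations, for an absolute constant $C_0$. Set $\gamma=\tau/(16C_0I)$, which determines $M$. All intermediate weights and push amounts are bounded by some $\rho=O(\tau Z+mM)$. Concatenate the corresponding blocks, and allow each step a perturbation of $\gamma$ divided by the length of the longest block. By induction, the error after $i$ blocks is at most $2i\gamma\le\tau/8$. The total length is polynomial, as claimed. ∎

### B.2 Proof of Lemma 2

Unless stated otherwise, each instruction is issued for both signs, so all neurons execute it. We drop the index $j$ and number bits from $0$.

**Step 1: moving a bit.** Suppose that $q\ne k$, $0\le z[q]<2^{i+1}$ and $0\le z[k]<2^{i'}$. Consider the two shears
$$\text{if }z[q]\ge2^i,\text{ add }2^{i'}\text{ to }z[k];\qquad\text{if }z[k]\ge2^{i'},\text{ subtract }2^i\text{ from }z[q].$$
They move bit $i$ of $z[q]$ to position $i'$ of $z[k]$. Afterwards the precondition of the opposite move holds. Any sequence of moves can thus be undone in reverse order. Its legality depends only on which positions are in use, not on the values of the bits.

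**Step 2: freeing two coordinates.** Move the $b$ bits of $z[1]$, starting from the highest, to positions $b,\dots,2b-1$ of $z[3]$. Move those of $z[2]$ to positions $2b,\dots,3b-1$ in the same way. Now $z[1]=z[2]=0$. We call coordinate $1$ the *accumulator* and coordinate $2$ the *stack*.

The $\Lambda$ low bits of each of $z[3],\dots,z[d]$ are the *cells* of the neuron, where $\Lambda=3\omega+\lceil\log_2m\rceil+O(1)$. Since $3(d-2)\ge d$, there are enough cells for $d$ words of $\omega$ bits, a rank, and a constant number of work bits. We assign these roles to cells so that the $db$ input bits are already in place. All other cells hold $0$.

**Step 3: computing inside a neuron.** To *load* bit $i$ of $z[k]$, move bits $\Lambda-1,\dots,i+1$ of $z[k]$ to positions $0,1,\dots$ of the stack. Add $1$ to the accumulator if $z[k]\ge2^i$, and move the bits back. This adds the content of the cell to the accumulator.

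The following operations take $O(\Lambda)$ instructions each. They begin and end with an empty accumulator and stack. In each of them, the target cell is bit $i$ of $z[k]$.

- *Clearing the target.* Load it, subtract $2^i$ from $z[k]$ if $z[1]\ge1$, and reset the accumulator.
- *NAND of two other cells.* Clear the target and load both operands. Add $2^i$ to $z[k]$, subtract $2^i$ if $z[1]\ge2$, and reset the accumulator.
- *OR of another cell over all neurons.* Clear the target, load the cell and execute $\mathrm{Or}$. Add $2^i$ to $z[k]$ if $z[1]\ge1$, and reset the accumulator.

Using work bits, a neuron can thus overwrite any cell by any Boolean function of a constant number of cells.

**Step 4: ranking the neurons.** An $\mathrm{Add}$ for the positive sign writes a sign bit into an empty cell. The *key* of a neuron is its sign bit followed by its $db$ input bits, most significant first within each coordinate. Keys are distinct because $\theta$ is regular. Their decreasing order is the order of the neurons in the sorted model.

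For $i=1,\dots,m$, proceed as follows. Every unranked neuron marks itself as a candidate. For each key position in turn, the candidates whose bit is $1$ set a flag, and all neurons compute the OR of the flags. If the OR is $1$, the candidates without a flag withdraw. The unranked neuron with the largest key is the only one left. It records rank $i$ and marks itself as ranked. In total this takes $O(m(db+\log m))$ operations of Step 3.

**Step 5: running the program.** The neuron of rank $i$ now holds the $d$ words of the program's memory that belong to neuron $i$ of the sorted model. To fetch a bit of these words, every neuron computes the AND of its corresponding cell with the predicate "my rank is $i$", and all neurons take the OR. To simulate a program step, fetch both operands, and let the neuron with the target rank overwrite the target cell by their NAND. This takes $O(\log m)$ operations per step.

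Finally, clear all cells except the output bits, and undo the moves of Step 2. Let $\pi$ be the permutation that sorts $\theta$. The neuron of rank $i$ now equals neuron $i$ of $A(\pi\theta)$. The model is therefore $\pi^{-1}A(\pi\theta)=A(\theta)$.

The sequence of instructions does not depend on $\theta$, and its length is $\mathrm{poly}(s,p,\omega)$. All codes and parameters are at most $2^\Lambda=O(m8^\omega)$. ∎

### B.3 Proof of Theorem 1

Step (1) and coordinatewise rounding commute with $\mathfrak S$, so the report map of any dataset is a strategy. Lemmas 1 and 2 together give the quantitative statement. Transmittable values are $2\tau$ apart, so rounding removes an error of $\tau/8$.

It remains to see that every strategy has a program. Consider a table that assigns outputs to $T$ distinct sorted models. For each entry, test whether the input equals that model. Then OR the result into those bits of a separate output area where the entry's output has a $1$. At the end, copy the output area over the input. This is an $(O(Tpb),\,2b+O(1))$-program. Taking all sorted models as entries computes any strategy. ∎

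### B.4 Minibatches, Local Shuffles and Epochs

Suppose that the user may permute the dataset, moving each example by at most $\Delta$ positions, and then averages gradients over consecutive batches of size $B$. Build the dataset for the learning rate $\eta/B$. Insert $2\Delta+B$ examples with $x=0$ between consecutive examples, and pad in the same way to a multiple of $B$. The added examples have zero gradient. The others keep their order and fall in distinct batches, so the computation is unchanged.

For $E$ local epochs, apply the construction with $b+\lceil\log_2E\rceil+1$ bits to the following strategy. It reads a counter, stored as a multiple of $2^{b+1}\tau$ added to the first weight of every neuron. If the counter is below $E-1$, it increments it. Otherwise it removes the counter and applies $A$. Increments preserve regularity, and $E$ applications map $\theta$ to $A(\theta)$. Dividing $\gamma$ by $E$ keeps the accumulated error below $\tau/8$.

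The overhead is polynomial in $\Delta$, $B$ and $E$.

## C. Proofs of Corollaries 1–3 and Proposition 1

*Proof of Corollary 1.* Use the same random choices in both executions. If they agree up to the broadcast of $\theta_t$, then all reports of round $t$ agree by Theorem 1, and so does $\theta_{t+1}$. ∎

*Proof of Corollary 2.* We use the standard argument for finite discounted decision processes (Puterman, 1994). By contraction, there is a unique function $V$ on the regular models of $\Theta$ with
$$V(\theta)=h(\theta)+\beta\max_{r\in\Theta^F}\sum_{\theta'}P(\theta'\mid\theta,r)V(\theta').$$
Any attack satisfies $V(\theta_t)\ge h(\theta_t)+\beta\,\mathbb E[V(\theta_{t+1})\mid\text{past}]$. Multiplying by $\beta^t$, taking expectations and summing shows that its expected harm is at most $V(\theta_0)$. Equality holds if it always plays a maximizer.

By symmetry and uniqueness, $V$ is $\mathfrak S$-invariant. Hence, if $r$ is a maximizer at $\theta$, then $\pi r$ is one at $\pi\theta$. Choose a maximizer at each sorted model and extend this choice by symmetry. Each of its $F$ components is a strategy, which Theorem 1 turns into a dataset. ∎

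*Proof of Corollary 3.* Let $\pi_t$ sort $\theta_t$, and let $r_t$ be a corrupted user's report in round $t$. The models $\pi_t\theta_t$ are distinct. Apply Theorem 1 to the program of Appendix B.3 for the table $\pi_t\theta_t\mapsto\pi_tr_t$. The resulting dataset reports $r_t$ at $\theta_t$, and we conclude by induction on the rounds. ∎

*Proof of Proposition 1.* For item 1, the loss of a valid example has a Hessian between $0$ and $\frac14I$. Each step therefore has a Jacobian of norm at most $1$, as in Hardt et al. (2016).

For item 2, we have $f(t\theta,x)=tf(\theta,x)$ for $t>0$. The loss $\varphi(t)$ of the dataset at $t\theta$ is thus convex in $t$, and
$$\langle R(3\theta)-R(\theta),\theta\rangle=2\|\theta\|_2^2-\eta\big(\varphi'(3)-\varphi'(1)\big)\le2\|\theta\|_2^2 .$$

For item 3, a step maps an active neuron $(a,w)$ to $(a',w')=(a+c\langle w,x\rangle,\;w+cax)$, where $|c|\le1$. By the Cauchy–Schwarz inequality,
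$$\|w'\|_2^2-a'^2=\|w\|_2^2-a^2+c^2\big(a^2\|x\|_2^2-\langle w,x\rangle^2\big)\ge\big(1-c^2\|x\|_2^2\big)\big(\|w\|_2^2-a^2\big).$$
Inactive neurons do not move. ∎

## D. Proofs for Deep Networks

Let $J(\theta,x)\in\mathbb R^{K\times p}$ be the Jacobian of $f$ with respect to $\theta$, as computed by backpropagation. It is the Jacobian of $W_LD_{L-1}\cdots D_1W_1x$ with the activation patterns $D_i$ held fixed.

The hyperplanes of $\mathcal H(\theta)$ cut $\mathbb R^d$ into open cones, which we call *chambers*. By induction on the layers, each preactivation is either identically zero or of constant sign on a chamber. So the patterns are constant on each chamber, and $J(\theta,\cdot)$ is linear there. We also have
$$\nabla\ell(\theta,x,y)=J(\theta,x)^\top\big(\mathrm{softmax}(f(\theta,x))-e_y\big).$$
As $y$ varies, the vectors in parentheses span $\mathbf 1^\perp\subset\mathbb R^K$. Thus $\mathrm{Grad}(\theta)$ is spanned by the vectors $J(\theta,x)^\top u$, with $x$ in a chamber and $u\perp\mathbf 1$.

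Let $U$ be the set of inputs on none of the hyperplanes of $\mathcal H(\theta_1),\dots,\mathcal H(\theta_T)$. Let $\mathcal V=\prod_t\mathrm{Grad}(\theta_t)$.

**Lemma 6.** *Under the assumptions of Theorem 2, the tuples $(J(\theta_t,x)^\top u)_{t\le T}$, with $x\in U$ and $u\perp\mathbf 1$, span $\mathcal V$.*

*Proof.* These tuples lie in $\mathcal V$. Let $(v_t)\in\mathcal V$ be orthogonal to all of them. Fix $u\perp\mathbf 1$ and put $\psi_t(x)=u^\top J(\theta_t,x)v_t$. Then $\sum_t\psi_t=0$ on $U$.

Fix $t$, and consider two chambers of $\theta_t$ that share a facet, contained in a hyperplane $H\in\mathcal H(\theta_t)$. Choose a point in the relative interior of this facet that lies on no other hyperplane of any $\mathcal H(\theta_{t'})$. For $t'\ne t$ we have $H\notin\mathcal H(\theta_{t'})$, so $\psi_{t'}$ is linear on a ball around this point. Therefore $\psi_t=-\sum_{t'\ne t}\psi_{t'}$ is given by the same linear form on both sides of $H$.

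Any two chambers are joined by a sequence of chambers sharing facets, as one sees by following a generic segment. So $\psi_t$ is given by a single linear form on all chambers.

The first-layer matrix $W_1$ of $\theta_t$ has independent rows. Hence the open set where all entries of $W_1x$ are negative is nonempty. On this set $D_1=0$, so $J(\theta_t,x)=0$, and the linear form must be zero. As $u$ was arbitrary, $v_t$ is orthogonal to $\mathrm{Grad}(\theta_t)$. Thus $v_t=0$ for every $t$. ∎

*Proof of Theorem 2.* For $x\in U$ and a label $y$, define
$$\xi(x,y)=\Big(J(\theta_t,x)^\top\big(\tfrac1K\mathbf 1-e_y\big)\Big)_{t\le T}.$$
By Lemma 6, $\mathcal V$ has a basis $\xi(x_1,y_1),\dots,\xi(x_N,y_N)$ with $N\le Tp$. Expand $g=(g_1,\dots,g_T)$ in this basis. Since $\sum_y\xi(x_i,y)=0$, we may add a common constant to the coefficients of all labels. This gives
$$g=\sum_{i,y}c_{iy}\,\xi(x_i,y)\qquad\text{with all }c_{iy}\ge2 .$$

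For $\delta\in[-1,1]^N$, let $c_{iy}(\delta)=c_{iy}+\delta_i\mathbb 1[y=y_i]$, which is positive. Let $\mathcal D_n(\delta)$ contain $n$ copies of $(c_{iy}(\delta)x_i/n,\;y)$ for each $i$ and $y$. For large $n$, these examples are valid for every $\delta$. Both $f$ and $J$ are positively homogeneous in $x$, so
$$\nabla\mathcal L(\theta_t,\mathcal D_n(\delta))=\sum_{i,y}c_{iy}(\delta)\,J(\theta_t,x_i)^\top\Big(\mathrm{softmax}\Big(\frac{c_{iy}(\delta)}n f(\theta_t,x_i)\Big)-e_y\Big).$$
The tuple of these $T$ gradients therefore equals
$$g+\sum_i\delta_i\,\xi(x_i,y_i)+\mathcal E_n(\delta),$$
where $\mathcal E_n$ is continuous, takes its values in $\mathcal V$, and tends to $0$ uniformly on the cube.

For large $n$, the coordinates of $-\mathcal E_n(\delta)$ in our basis define a continuous map from $[-1,1]^N$ to itself. By Brouwer's theorem, this map has a fixed point $\delta$. The dataset $\mathcal D_n(\delta)$ then has gradient exactly $g_t$ at each $\theta_t$, and it contains at most $KN\le KTp$ distinct examples. ∎

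*Proof of Corollary 4.* List the broadcast models of all runs, one run after another. Condition on the earlier models in the list and on the upper layers of the current one. Its first-layer matrix $W_1$ then has a density, so its rows are almost surely independent.

Each hyperplane of the current model has a normal of the form $W_1^\top u$, where $u$ ranges over a finite set of nonzero vectors determined by the upper layers. Such a normal has a density on $\mathbb R^d$. Since $d\ge2$, it is almost surely parallel to none of the finitely many normals of the earlier models.

The assumptions of Theorem 2 thus hold almost surely. Apply the theorem to the gradients sent by each corrupted user. With the resulting datasets and the same random choices, each run is reproduced, by induction on its rounds. ∎
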